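\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }

\title{Token-wise Importance Sampling in Off-Policy RLVR\\ under Realizability Alone: A Sharp Staleness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
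Off-policy reinforcement learning with verifiable rewards (RLVR) commonly corrects stale responses with one importance ratio per token. Bai, Yao, and Zhang proved that such an update, given full future KL credit, vanishes only at the proximal optimizer. Their theorem requires the parameters to move all token log odds independently, which takes exponentially many parameters in the response length. We remove this requirement. After each token is multiplied by a history-only weight that tracks accumulated mismatch, the proximal optimizer is the unique stationary policy of every linear logistic model that contains it. This holds on the whole parameter space and for every supported mixture of stale policies. We also determine how much reweighting is necessary. Weights in $[1,\Lambda]$ suffice when an aggregate $\chi^2$ mismatch is below $2+\log\Lambda$. Above this value, every choice of such weights admits a two-parameter realizable model with a stationary policy that is worse than the reference. The threshold of the original update is therefore exactly $2$. Finally, a sampled version comes within $\varepsilon$ of any $C_\star$-covered comparator using $\widetilde O(TB^2(C_\star/\varepsilon)^{1+\delta})$ responses, for any fixed mismatch level and $\delta\in(0,1]$, where $T$ is the response length and $B$ the representation bound. The previous bound was $\widetilde O(T^{5/2+\delta}B^{3+2\delta}(C_\star/\varepsilon)^{1+\delta})$ and required small mismatch. Every algorithm needs $\Omega(B^2C_\star/\varepsilon)$ responses.
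\end{abstract}

\section{Introduction}

In reinforcement learning with verifiable rewards (RLVR), the policy that generates a response is often older than the policy trained on it. Exact correction multiplies likelihood ratios along the response. Practical methods keep only the ratio of the current token, so their expected update is biased and need not be the gradient of any objective. A basic question is where such an update can stop.

\citet{bai2026} answered this question for a proximal update in which each token pays its own KL cost and those of all later tokens. Their main theorem states that, for any supported stale behavior, the expected update is zero exactly at the optimizer of the KL-regularized objective. It assumes \emph{local expressiveness}: the Jacobian of all token log odds has full row rank. With vocabulary $\mathcal A$ and length $T$, this requires $|\mathcal A|^T-1$ parameters for each prompt. For a shared linear head, their analysis covers a ball of radius $1/(16\sqrt T)$ around the reference and an aggregate log-ratio second moment of at most $1/8$.

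We ask what holds when the model merely contains the optimizer. The difficulty is that an error at a late token enters the credit of every earlier token. With independent logits, the late error is corrected separately. With shared parameters, the response of the early tokens can outweigh that correction. We prevent this by weighting each token according to the mismatch accumulated up to its position. The analysis rests on a weighted martingale inequality whose constant we find exactly.

\textbf{Contributions.} Theorem~\ref{thm:main} replaces local expressiveness by a condition on a single direction, which every realizable linear logistic model satisfies. With uncapped weights it restricts neither the behavior policy nor the learner. With weights capped at $\Lambda$ it tolerates any mismatch below $2+\log\Lambda$. Theorem~\ref{thm:sharp} shows that this value is optimal for every $\Lambda$ and every token-ratio bound. In particular, the unweighted theorem is false under realizability alone, so the update has to change. Theorem~\ref{thm:informal} extends the finite-sample guarantee of \citet{bai2026} to any fixed mismatch level and lowers its response budget by a factor of at least $T^{3/2}B$, up to logarithms. To our knowledge, these are the first global stationary-policy guarantee and the first sharp staleness threshold for token-wise proximal updates with a shared linear head.

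\section{Related Work}

\paragraph{Proximal updates.}
The closest work is \citet{bai2026}. We adopt their setting, their splitting of the drift into progress and continuation error, their moment-based change of measure, and their angular analysis of reference refreshes. The cancellation at the target is the path consistency of \citet{nachum2017}. \citet{huang2026} prove coverage-based guarantees for reference resets, with end-to-end rates for a single linear softmax over complete responses. \citet{rsc2026} analyze KL-regularized score centering in rounds whose behavior policy equals the reference.

\paragraph{Off-policy policy-gradient methods.}
\citet{tang2025}, \citet{cao2026}, and \citet{ggpo2026} avoid importance ratios by minimizing a consistency loss whose global minimizer is the Gibbs policy. The finite-sample bounds in the latter two works assume exact or approximate empirical minimization. Our results concern all zeros of the update and the iterates of a first-order method. \citet{lei2026} and \citet{ctpo2026} study prefix importance ratios. The ratio of the preceding tokens, clipped to a positive interval, is one of the weights covered by Theorem~\ref{thm:sharp}. \citet{mousavi2026} give upper and lower query bounds for post-training linear autoregressive models under a margin condition.

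\paragraph{Stability and reweighting.}
Off-policy instability under function approximation is classical \citep{baird1995}. Known remedies for temporal-difference learning include keeping the behavior close to the target \citep{harutyunyan2016}, using separate parameters for each horizon \citep{deasis2020}, and reweighting states \citep{sutton2016}. Our weights follow the last idea, but they accumulate divergences instead of sampled ratios. Their exponential form comes from the weighted norms used for backward stochastic differential equations \citep{elkaroui1997}. Our key lemma is a martingale analogue of the inequality of \citet{opial1960}, proved with a special function in the manner of \citet{burkholder1984}. The correction step of our sampled algorithm is a random feasibility step of the kind studied by \citet{nedic2011}.

\section{Setup and Proximal Update}
\label{sec:setup}

Prompts $x\sim\mathcal D$ and generation trees are finite. A response $\tau=(a_1,\ldots,a_T)$, padded with deterministic tokens if needed, receives reward $R(x,\tau)\in\{0,1\}$. Let $J(\pi)$ be the expected reward. For a full-support reference $\pi_k$ and $\beta>0$, the proximal objective and its maximizer over all policies are
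\[
 J_k(\theta)=J(\pi_\theta)-\beta\,\E_x\KL\bigl(\pi_\theta(\cdot\mid x)\Vert\pi_k(\cdot\mid x)\bigr),
 \qquad \pi_k^*(\tau\mid x)\propto\pi_k(\tau\mid x)e^{R(x,\tau)/\beta}.
\]
At the history $h_i=(x,a_{<i})$, let $p_i$, $q_i$, $\bar p_i$, and $p_i^*$ be the next-token distributions of the learner, behavior policy, reference, and target. Put
\[
 w_i=p_i/q_i,\qquad \ell_i=\log(p_i/\bar p_i),\qquad \psi_i=\nabla_\theta\log p_i .
\]
These are functions of the next token, evaluated at $a_i$ when they appear in a sum along a response. For a baseline $b(h_i)$ and positive weights $\lambda_i=\lambda(h_i)$, define
\begin{equation}
 M^\lambda(\theta)=\E_{x,\,\tau\sim\pi_{\mathrm{behav}}}\sum_{i=1}^T
 \lambda_i\,w_i\Bigl(R-b(h_i)-\beta\sum_{j\ge i}\ell_j\Bigr)\psi_i .
 \label{eq:field}
\end{equation}
For a mixture of behavior versions, $w_i$ and $\lambda_i$ are computed from the version that generated the response. The field of \citet{bai2026} is the case $\lambda\equiv1$.

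A \emph{linear logistic model} has $\pi_\theta(a\mid h)\propto\exp(\theta^\top\phi(h,a))$, with fixed features satisfying $\|\phi(h,a)\|_2\le1$ and one vector $\theta$ shared by all histories. It is \emph{realizable} if $\pi_k^*=\pi_{\theta^*}$ for some $\theta^*$.

\section{Algorithm}
\label{sec:algorithm}

\textbf{Mismatch weights.} Write $\osc f=\max_af(a)-\min_af(a)$. Two quantities at $h_i$ measure the learner's distance from the behavior policy and from the target:
\[
 \chi_i=\bigl(\E_{p_i}(1/w_i-1)^2\bigr)^{1/2},\qquad
 \kappa_i=\sinh\Bigl(\frac{\osc\ell_i+1/\beta}{2}\Bigr).
\]
Here $\chi_i^2$ is the $\chi^2$ divergence of $q_i$ from $p_i$. Neither quantity requires knowledge of the target. Let $\bar w_i\ge\max_aw_i(a)$ be a function of $h_i$ that is nondecreasing along responses, such as the running maximum. Let $\gamma_i\ge0$ be a function of $h_i$. The population result takes $\gamma_i\ge\chi_i+\kappa_i$, and the sampled algorithm needs only $\gamma_i\ge\chi_i$. For a margin parameter $\alpha\in(0,1)$ and a cap $\Lambda\in[1,\infty]$, set
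\begin{equation}
 S_i=\frac1{\alpha^2}\sum_{j\le i}\bar w_j\gamma_j^2,\qquad
 \lambda_i=\clip\bigl(e^{S_i-1/2},\,1,\,\Lambda\bigr),\qquad
 \mathcal V=\sup\sum_{i=1}^T\bar w_i\gamma_i^2 .
 \label{eq:weights}
\end{equation}
The supremum in the \emph{aggregate mismatch} $\mathcal V$ is over prompts, responses, and behavior versions. The weights use next-token distributions along the sampled response, or known bounds on them. They involve no critic and no product of sampled ratios. Constant bounds give weights that depend only on position.

\textbf{Sampled update.} Algorithm~\ref{alg:main} applies these weights in a linear logistic model, with two responses per prompt. For one response, put
\[
 \Psi=\sum_i\lambda_iw_i\psi_i,\qquad U=R/\beta-\sum_i\ell_i .
\]
The algorithm measures movement from the reference on the sampled prefixes, through the seminorm
\begin{equation}
 \|y\|_{h_i}=\max\Bigl\{\max_{j\le i}\osc\bigl(y^\top\phi(h_j,\cdot)\bigr),\
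 \Bigl(\sum_{j\le i}\Var_{\bar p_j}\bigl(y^\top\phi(h_j,\cdot)\bigr)\Bigr)^{1/2}\Bigr\}.
 \label{eq:seminorm}
\end{equation}
When this movement is too large, it takes a correction step toward the reference. This test replaces the small parameter ball of \citet{bai2026} and reduces the number of rounds from order $B\sqrt T$ to a polylogarithmic number. Below, $\Pi_k$ projects onto the Euclidean ball of radius $B/\beta$ around $\theta_k$.

\begin{algorithm}[ht]
\caption{Proximal KL with mismatch weights and correction steps}
\label{alg:main}
\begin{algorithmic}[1]
\Require Initial parameter $\theta_0$; rounds $K$; updates per round $L$; constants $B,\beta,\eta,\rho$.
\For{$k=0,\ldots,K-1$}
 \State Set $\pi_k\gets\pi_{\theta_k}$ and $\vartheta_0\gets\theta_k$.
 \For{$j=0,\ldots,L-1$}
  \State Draw a fresh prompt and two independent responses $\tau,\tau'$ from a behavior policy.
  \If{$\|\vartheta_j-\theta_k\|_h>2\rho$ for some history $h$ of $\tau$ or $\tau'$}
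   \State Take the earliest such $h$ in the first such response.
   \State $\vartheta_{j+1}\gets\Pi_k\bigl(\vartheta_j-\frac{\rho}{4T}v\bigr)$, where $v$ is a subgradient of $\|\cdot\|_h$ at $\vartheta_j-\theta_k$.
  \Else
   \State $\vartheta_{j+1}\gets\Pi_k\bigl(\vartheta_j+\frac\eta2(\Psi-\Psi')(U-U')\bigr)$, with all terms evaluated at $\vartheta_j$.
  \EndIf
 \EndFor
 \State Draw $\theta_{k+1}$ uniformly from $\vartheta_0,\ldots,\vartheta_{L-1}$.
\EndFor
\State \Return $\pi_K=\pi_{\theta_K}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
\label{sec:theory}

We first identify the zeros of the population field, then show that the mismatch condition is optimal, and finally summarize the sampled guarantee. Local expressiveness is replaced by the following \emph{tangent condition} at $\theta$: some vector $\Delta$ satisfies
\begin{equation}
 \Delta^\top\psi_i=\log\frac{p_i}{p_i^*}-\E_{p_i}\log\frac{p_i}{p_i^*}
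 \qquad\text{at every history and token.}
 \tag{T}\label{eq:tangent}
\end{equation}
Local expressiveness asks that every centered function be a directional score, whereas \eqref{eq:tangent} asks this of one function. A realizable linear logistic model of any dimension satisfies \eqref{eq:tangent} at every $\theta$ with $\Delta=\theta-\theta^*$, since both sides then equal $\Delta^\top(\phi-\E_{p_i}\phi)$.

\begin{theorem}[Realizability suffices to preserve the proximal target]
\label{thm:main}
Assume the support and sampling conditions of Appendix~\ref{app:errors}, and let \eqref{eq:tangent} hold at $\theta$. Use the weights \eqref{eq:weights} with $\gamma_i\ge\chi_i+\kappa_i$. If $\Lambda<\infty$, assume $\mathcal V\le\alpha^2(2+\log\Lambda)$. Then, for any behavior policy or mixture of versions,
\begin{equation}
 -\Delta^\top M^\lambda(\theta)\ \ge\ (1-\alpha)\,\beta\;
 \E_{x,\,\tau\sim\pi_{\mathrm{behav}}}\sum_i\lambda_i\Var_{p_i}\Bigl(\log\frac{p_i}{p_i^*}\Bigr),
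 \label{eq:drift}
\end{equation}
and $M^\lambda(\theta)=0$ if and only if $\pi_\theta=\pi_k^*$. In particular, in every realizable linear logistic model:
\begin{enumerate}
\item[(a)] with $\Lambda=\infty$, the equivalence holds for all parameters, all $\beta>0$, and all supported behavior mixtures;
\item[(b)] for the unweighted field, it holds at every parameter where $\mathcal V<2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:population} gives the proof and two further results. The uncapped population flow converges exponentially from any initialization (Corollary~\ref{cor:flow}), which extends the tabular convergence theorem of \citet{bai2026} to shared parameters. If each position has its own parameter block, unit weights suffice at any staleness (Proposition~\ref{prop:blocks}). Part~(a) has no counterpart for exact response-level correction, because $\nabla J_k$ itself can have spurious zeros in a realizable model (Remark~\ref{rem:exact}).

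\begin{theorem}[The threshold $2+\log\Lambda$ is sharp]
\label{thm:sharp}
Fix $\bar w>1$, $1\le\Lambda<\infty$, and $V>2+\log\Lambda$. There are a one-prompt tree, a binary reward, a policy $p$, and a behavior policy $q$, with token ratios in $[1/\bar w,\bar w]$, for which the following holds. For every function $\lambda$ from histories to $[1,\Lambda]$ and every $r>0$, there are a two-parameter linear logistic model, parameters $\hat\theta,\theta_k$, and $\beta\ge1/r$ such that:
\begin{enumerate}
\item[(i)] the model contains the Gibbs target of each of its policies, $\pi_{\hat\theta}=p$, and $\|\hat\theta-\theta_k\|_2\le r$;
\item[(ii)] with learner $\hat\theta$ and reference $\pi_k=\pi_{\theta_k}$, every response has $\bar w\sum_i(\chi_i+\kappa_i)^2\le V$;
\item[(iii)] $M^\lambda(\hat\theta)=0$, although $\operatorname{logit}J(\pi_{\hat\theta})=\operatorname{logit}J(\pi_k)-1/\beta$.
\end{enumerate}
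\end{theorem}

The proximal target raises the success log odds by $1/\beta$, so this stationary policy takes the same step backward. The weights may depend on $p$, $q$, $r$, and the sampled prefix in any way, but they are fixed before the features. Rule~\eqref{eq:weights} is of this kind when $\gamma_i=\chi_i+\sinh(3r/2)$, a valid choice whenever $\|\theta-\theta_k\|_2\le r$ and $\beta\ge1/r$. Thus the two theorems match: at mismatch $\mathcal V\ge2$, the critical ratio between the largest and smallest weight is $e^{\mathcal V-2}$. The proof is in Appendix~\ref{app:sharp}.

\begin{remark}[Relation to the log-ratio second moment]
\label{rem:vlog}
\citet{bai2026} use a pathwise bound $V_{\log}$ on $\sum_i\E_{p_i}(\log w_i)^2$. For ratios in $[1/\bar w,\bar w]$, this sum and $\sum_i\chi_i^2$ agree within a factor $\bar w^2$. As token ratios approach one and proximal steps become small, the unweighted threshold is therefore $V_{\log}=2$. Their hypotheses are $\bar w=2$, $V_{\log}\le1/8$, and a projection that gives $\osc\ell_i+1/\beta\le3/(16\sqrt T)$. Since $|1/w-1|\le|\log w|/\log2$ on $[1/2,2]$, these imply
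$\mathcal V\le2\bigl(1/(\sqrt8\log2)+\sinh(3/32)\bigr)^2<3/4$ for $\gamma_i=\chi_i+\kappa_i$. Their regime thus lies inside part~(b).
\end{remark}

\begin{theorem}[Finite-sample reward guarantee at any mismatch level, informal]
\label{thm:informal}
In a linear logistic model, suppose that each round's Gibbs target is represented within distance $B/\beta$ of its reference. Suppose that $|\log w_i|$ and $\sum_i\chi_i^2$ are bounded throughout training by arbitrary constants. Let the success probability of $\pi_\star$ be at most $C_\star$ times that of the initial policy at each prompt. For each $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, Algorithm~\ref{alg:main} with suitable parameters attains $\E J(\pi_K)\ge J(\pi_\star)-\varepsilon$ using
\[
 \widetilde O\bigl(TB^2(C_\star/\varepsilon)^{1+\delta}\bigr)
\]
scored responses. The hidden constant depends on $\delta$ and the two mismatch bounds.
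\end{theorem}

Theorem~\ref{thm:reward} is the precise statement. At its best group size, the bound of \citet{bai2026} is $\widetilde O(T^{5/2+\delta}B^{3+2\delta}(C_\star/\varepsilon)^{1+\delta})$, and it requires $V_{\log}\le1/8$ and $|\log w_i|\le\min\{\log2,3\delta/2\}$. Under those mismatch conditions our result applies with unit weights. The two theorems impose the representation condition at different values of $\beta$, and Remark~\ref{rem:representation} relates them. Proposition~\ref{prop:lower} shows that $\Omega(B^2C_\star/\varepsilon)$ responses are necessary.

\paragraph{Comparison with best-of-$N$.}
Oracle selection among $N$ initial responses is a comparator with $C_\star=N$. One response from the trained policy therefore comes within $\varepsilon$ of it after $\widetilde O(TB^2(N/\varepsilon)^{1+\delta})$ training responses.

\section{Conclusion}

With shared parameters and realizability alone, token-wise importance weighting with future KL credit identifies the proximal target below aggregate mismatch $2$ and can fail above it. History-only weights of range $\Lambda$ add exactly $\log\Lambda$ to this threshold, and uncapped weights remove it. The same inequality gives a sampled algorithm whose dependence on $B$ is optimal up to logarithms and whose exponent in $C_\star/\varepsilon$ is arbitrarily close to optimal. Its constant grows exponentially with the mismatch, and we do not know whether the factor $T$ is needed for binary rewards. We have not evaluated the weights empirically.

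\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Stationary policy under realizability}
\label{app:population}

We write the drift as a progress term plus a continuation error, bound that error by a martingale inequality, and then prove Theorem~\ref{thm:main}.

\subsection{Assumptions and token errors}
\label{app:errors}

\paragraph{Assumptions for Theorem~\ref{thm:main}.}
We keep conditions (A1), (A2), and (A4) of \citet{bai2026}. Every prompt has positive probability. The reference, the differentiable learner, and every behavior version give positive probability to each allowed token. One version is selected before a response is generated, and its probabilities are used throughout that response. The field is the exact expectation \eqref{eq:field}. In particular, every history is visited with positive probability.

We write $\E_q$ and $\E_p$ for expectations over a behavior or learner response, with the prompt and behavior version fixed. Define
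\[
 z_i=\log\frac{p_i}{p_i^*},\qquad m_i=\E_{p_i}z_i,\qquad u_i=z_i-m_i,\qquad
 \sigma_i^2=\E_{p_i}u_i^2,\qquad \mu_i=\E_{q_i}z_i .
\]
Let $Z_k(h)=\E_{\pi_k}[e^{R/\beta}\mid h]\in[1,e^{1/\beta}]$. Conditioning the Gibbs law on $h_i$ gives
\begin{equation}
 p_i^*(a)=\bar p_i(a)\,Z_k(h_ia)/Z_k(h_i).
 \label{eq:gibbs-token}
\end{equation}
The first two parts of the next lemma are weighted forms of identities in \citet{bai2026}.

\begin{lemma}[Progress and continuation error]
\label{lem:errors}
\leavevmode
\begin{enumerate}
\item[(i)] We have $U=\log Z_k(x)-\sum_iz_i$ and
$M^\lambda=-\beta\,\E\sum_i\lambda_iw_i\psi_i\sum_{j\ge i}z_j=-\beta\,\E\bigl[\Psi\sum_jz_j\bigr]$.
\item[(ii)] Let $I_i\in\{0,1\}$ be a function of $h_i$. Put $N_i=\sum_{j\le i}I_j\lambda_jw_ju_j$ and $Y=\sum_iI_iz_i$. Then
\[
 \E_q[N_TY]=\E_q\sum_iI_i\lambda_i\sigma_i^2+\E_q\sum_iN_{i-1}I_i\mu_i .
\]
\item[(iii)] We have $|\mu_i|\le\chi_i\sigma_i+m_i$ and $0\le m_i\le\kappa_i\sigma_i$. If $\osc z_i\le1$, then also $m_i\le\sigma_i^2$.
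\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:gibbs-token}, $\ell_j=z_j+\log Z_k(h_{j+1})-\log Z_k(h_j)$. Summing over $j\ge i$ gives
$R-\beta\sum_{j\ge i}\ell_j=\beta\log Z_k(h_i)-\beta\sum_{j\ge i}z_j$.
Since $\E_{q_i}[w_i\psi_i]=0$, any function of $h_i$ may be added to the coefficient of $\lambda_iw_i\psi_i$ without changing the field.

(ii) Expand the product. The $i$th increment of $N$ has conditional mean zero, so its product with $I_jz_j$ has mean zero for $j<i$. For $j=i$ we use $\E_{q_i}[w_iu_iz_i]=\sigma_i^2$. The remaining terms sum to $\sum_jN_{j-1}I_jz_j$, and conditioning on $h_j$ replaces $z_j$ by $\mu_j$.

(iii) Cauchy--Schwarz applied to $\mu_i-m_i=\E_{p_i}[(1/w_i-1)u_i]$ gives the first bound. Let $X=p_i^*/p_i$. Then
\[
 0\le m_i\le\KL(p_i\Vert p_i^*)+\KL(p_i^*\Vert p_i)=-\E_{p_i}[(X-1)u_i]\le\sigma_i\sqrt{\Var_{p_i}X}.
\]
By \eqref{eq:gibbs-token}, $\osc z_i\le\omega:=\osc\ell_i+1/\beta$. Thus $X$ has mean one and lies in an interval $[y,ye^\omega]$. Taking the mean of $(ye^\omega-X)(X-y)\ge0$ gives
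$\Var_{p_i}X\le(ye^\omega-1)(1-y)\le\sinh^2(\omega/2)=\kappa_i^2$.
Finally, $m_i=\log\E_{p_i}e^{-u_i}$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$.
\end{proof}

\subsection{A weighted martingale inequality}

\begin{lemma}[Weighted Opial inequality]
\label{lem:opial}
On a finite probability space with filtration $(\mathcal F_i)$, let $\sigma_i,\gamma_i\ge0$ and $\bar w_i>0$ be $\mathcal F_i$-measurable, with $\bar w_i$ nondecreasing. Let $\xi_i$ be $\mathcal F_{i+1}$-measurable with
\[
 \E[\xi_i\mid\mathcal F_i]=0,\qquad \E[\xi_i^2\mid\mathcal F_i]\le\bar w_i\sigma_i^2 .
\]
Define $S_i$ and $\lambda_i$ by \eqref{eq:weights}, and put $N_i=\sum_{j\le i}\lambda_j\xi_j$. If $S_T\le2+\log\Lambda$ almost surely, then
\[
 \E\sum_i|N_{i-1}|\,\gamma_i\sigma_i\le\alpha\,\E\sum_i\lambda_i\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
An infinite cap can be replaced by any finite $\Lambda\ge\max e^{S_T}$ without changing the weights, so assume $\Lambda<\infty$. For $0\le s\le2+\log\Lambda$, define the continuous functions
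\[
 \lambda(s)=\clip(e^{s-1/2},1,\Lambda),\qquad
 g(s)=\sqrt{\frac{s-\log\lambda(s)}2},\qquad
 c(s)=\frac{1-g(s)}{\lambda(s)} .
\]
On the three intervals separated by $1/2$ and $1/2+\log\Lambda$, the pair $(\lambda,g)$ equals
\[
 \bigl(1,\sqrt{s/2}\bigr),\qquad \bigl(e^{s-1/2},1/2\bigr),\qquad \bigl(\Lambda,\sqrt{(s-\log\Lambda)/2}\bigr).
\]
Hence $\lambda g$ is nondecreasing, $g\le1$, $c\ge0$, and $c'=-1/(4\lambda g)$ for $s>0$. Write $g_i=g(S_i)$ and $c_i=c(S_i)$, with $S_0=0$. If $\gamma_i>0$, integrating $c'$ gives
$c_{i-1}-c_i\ge\bar w_i\gamma_i^2/(4\alpha^2\lambda_ig_i)$.
The inequality between arithmetic and geometric means then yields
\begin{equation}
 \frac1\alpha|N_{i-1}|\gamma_i\sigma_i\le\frac{c_{i-1}-c_i}{\bar w_i}N_{i-1}^2+\lambda_ig_i\sigma_i^2 ,
 \label{eq:amgm}
\end{equation}
which is trivial when $\gamma_i=0$.

Let $\Phi_0=0$ and $\Phi_i=c_iN_i^2/\bar w_i\ge0$. The factor $c_i/\bar w_i$ is $\mathcal F_i$-measurable, $\bar w_i$ is nondecreasing, and $c_i\lambda_i^2=\lambda_i(1-g_i)$. Therefore
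\[
 \E[\Phi_i\mid\mathcal F_i]\le\frac{c_i}{\bar w_i}N_{i-1}^2+c_i\lambda_i^2\sigma_i^2
 \le\Phi_{i-1}-\frac{c_{i-1}-c_i}{\bar w_i}N_{i-1}^2+\lambda_i(1-g_i)\sigma_i^2 .
\]
Adding \eqref{eq:amgm} gives $\alpha^{-1}|N_{i-1}|\gamma_i\sigma_i\le\Phi_{i-1}-\E[\Phi_i\mid\mathcal F_i]+\lambda_i\sigma_i^2$. Take expectations and sum over $i$.
\end{proof}

\subsection{The stationary target and population convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $I_i=1$ in Lemma~\ref{lem:errors}. By \eqref{eq:tangent}, $\Delta^\top\Psi=N_T$, so $-\Delta^\top M^\lambda/\beta$ is the average of $\E_q[N_TY]$ over prompts and versions. Fix a prompt and a version. The variables $\xi_i=w_iu_i$ have $\E_{q_i}\xi_i=0$ and $\E_{q_i}\xi_i^2=\E_{p_i}[w_iu_i^2]\le\bar w_i\sigma_i^2$. Also $|\mu_i|\le\gamma_i\sigma_i$ by Lemma~\ref{lem:errors}(iii). Lemmas~\ref{lem:errors}(ii) and~\ref{lem:opial} give
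\[
 \E_q[N_TY]\ge\E_q\sum_i\lambda_i\sigma_i^2-\E_q\sum_i|N_{i-1}|\gamma_i\sigma_i\ge(1-\alpha)\,\E_q\sum_i\lambda_i\sigma_i^2 .
\]
Averaging proves \eqref{eq:drift}. If $M^\lambda(\theta)=0$, then $\sigma_i=0$ at every history. The ratio $p_i/p_i^*$ is then constant, so $p_i=p_i^*$. Conversely, all $z_i$ vanish at the target, and Lemma~\ref{lem:errors}(i) gives $M^\lambda=0$. Part~(a) is immediate. For part~(b), take $\Lambda=1$ and any $\alpha<1$ with $\mathcal V\le2\alpha^2$.
\end{proof}

\begin{corollary}[Convergence with shared parameters]
\label{cor:flow}
In a realizable linear logistic model, use the weights of Theorem~\ref{thm:main} with $\Lambda=\infty$ and fixed $\alpha$. Let the behavior mixture vary with time and visit every nonterminal history with probability at least $d_{\min}>0$. Every global absolutely continuous solution of $\dot\theta=M^\lambda(\theta)$ converges exponentially to a parameter representing $\pi_k^*$.
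\end{corollary}

\begin{proof}
Let $E$ be the span of the differences $\phi(h,a)-\phi(h,a')$. The field lies in $E$, and translations by $E^\perp$ preserve the policy. We may thus choose $\theta^*$ with $\Delta(t)=\theta(t)-\theta^*\in E$ for all $t$. By \eqref{eq:drift} and $\lambda_i\ge1$, for almost every $t$,
\[
 \frac{d}{dt}\|\Delta\|_2^2\le-2(1-\alpha)\beta d_{\min}\sum_h\Var_{\pi_\theta(\cdot\mid h)}\bigl(\Delta^\top\phi(h,\cdot)\bigr).
\]
The trajectory is therefore bounded, and its token probabilities stay bounded away from zero. The sum of variances then dominates a fixed positive multiple of $\|\Delta\|_2^2$ on $E$. Apply Gronwall's inequality.
\end{proof}

The backward induction of \citet{bai2026} also needs much less than a full-rank Jacobian.

\begin{proposition}[Position-specific parameters]
\label{prop:blocks}
Suppose that for each $i$ some vector $v_i$ satisfies $v_i^\top\psi_i=u_i$ and $v_i^\top\psi_j=0$ for $j<i$, at all histories. Then, for any positive weights and any supported behavior mixture, $M^\lambda(\theta)=0$ if and only if $\pi_\theta=\pi_k^*$. The hypothesis holds under local expressiveness, and in every realizable linear logistic model with a separate parameter block for each position.
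\end{proposition}

\begin{proof}
The field vanishes at the target as before. If $\pi_\theta\ne\pi_k^*$, let $i$ be the last position at which they differ at some history. Then $z_j=0$ for $j>i$, and Lemma~\ref{lem:errors}(i) gives $-v_i^\top M^\lambda=\beta\,\E[\lambda_i\sigma_i^2]>0$. In the block model, take $v_i$ to be the $i$th block of $\theta-\theta^*$.
\end{proof}

\begin{remark}[The exact gradient can have spurious zeros]
\label{rem:exact}
Take $R\equiv0$, a scalar parameter, and $\theta_k=\theta^*=0$. Every token is binary with log odds $\theta$. The response ends if its first token is $1$ and otherwise has $n$ more tokens. Let $f(\theta)$ be the KL divergence of one token from the uniform distribution. Then $-J_k(\theta)/\beta=f(\theta)\bigl(1+n/(1+e^\theta)\bigr)$. This function is zero at $0$, tends to $\log2$ as $\theta\to\infty$, and exceeds $\log2$ at $\theta=1$ for large $n$. Hence $\nabla J_k$ vanishes at some $\theta>0$.
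\end{remark}

\section{Spurious stationary policies above the threshold}
\label{app:sharp}

We choose features for which the inequality of Lemma~\ref{lem:opial} fails, and then adjust them to obtain an exact zero of the nonlinear field.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\nu>0$ and $V'$ with $2+\log\Lambda+4\nu<V'<V$.

\step{Step 1: the tree and the two policies.}
For a large integer $m$, put $\chi=(1-1/\bar w)/\sqrt m$ and $n=\lfloor V'/(\bar w\chi^2)\rfloor$. We index positions from zero. The first token is $a_0\in\{0,1\}$, and $R=a_0$. If $a_0=0$, the response ends. Otherwise it continues with $a_1,\ldots,a_n\in\{0,\ldots,m\}$.

The policy $p$ is uniform everywhere, and $q$ is uniform at the first token. Let $\zeta(0)=\sqrt m$ and $\zeta(a)=-1/\sqrt m$ for $a\ge1$, so that $\zeta$ has mean zero and variance one under the uniform distribution. For $t\ge1$, let $q_t=(1-\chi\zeta)p_t$. Then $w_t(0)=\bar w$, and the other ratios lie in $[1/\bar w,1]$ because $2-1/\bar w\le\bar w$. Moreover
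\[
 \chi_t=\chi,\qquad \E_{q_t}\zeta=-\chi,\qquad
 \hat w:=\E_{q_t}(w_t\zeta)^2=\E_{p_t}[w_t\zeta^2]\in\Bigl[\frac{m\bar w}{m+1},\,\bar w\Bigr].
\]

\step{Step 2: a backward recursion.}
For $c\ge0$, define
\[
 H(c)=\nu+\max\Bigl\{0,\ \max_{1\le y\le\Lambda}y(1-cy)\Bigr\}.
\]
This function is nonincreasing, with values in $[\nu,\nu+\Lambda]$. On the three subintervals of $[0,1]$ separated by $1/(2\Lambda)$ and $1/2$, $H-\nu$ equals $\Lambda(1-c\Lambda)$, $1/(4c)$, and $1-c$. Hence
\[
 \int_0^14H(c)\,dc=\frac32+\log\Lambda+\frac12+4\nu<V' .
\]
Set $c_n=0$ and $c_{t-1}=c_t+\hat w\chi^2/(4H(c_t))$. Each increment is at most $\hat w\chi^2/(4\nu)$. If $c_1\le1$, comparing a Riemann sum of the monotone function $H$ with its integral gives
\[
 (n-1)\hat w\chi^2=\sum_{t=2}^n4H(c_t)(c_{t-1}-c_t)\le\int_0^14H(c)\,dc+\frac{\Lambda\hat w\chi^2}{\nu}.
\]
As $m\to\infty$, the left side tends to $V'$ and the last term tends to zero. We can therefore fix $m$ with $c_1>1$. Nothing so far depends on $\lambda$ or $r$.

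\step{Step 3: a direction with negative progress.}
In Steps 3 and 4, $\E_q$ is conditional on $a_0=1$. For history functions $s=(s_t(h_t))_{t=1}^n$, let $N_t(s)=\sum_{j=1}^t\lambda_jw_js_j\zeta(a_j)$. The expansion in Lemma~\ref{lem:errors}(ii) gives
\[
 Q(s):=\E_q\Bigl[N_n(s)\sum_{t=1}^ns_t\zeta(a_t)\Bigr]=\E_q\sum_{t=1}^n\bigl(\lambda_ts_t^2-\chi N_{t-1}s_t\bigr).
\]
Choose a constant $s_1<0$ and define recursively $s_t=\chi N_{t-1}/(2H(c_t))$ for $t\ge2$. We have $\E_{q_t}N_t^2=N_{t-1}^2+\hat w\lambda_t^2s_t^2$ and $\lambda_t(1-c_t\lambda_t)\le H(c_t)$. Thus, for $t\ge2$,
\[
 \lambda_ts_t^2-\chi N_{t-1}s_t-\frac{c_t}{\hat w}\E_{q_t}N_t^2
 \le H(c_t)s_t^2-\chi N_{t-1}s_t-\frac{c_t}{\hat w}N_{t-1}^2
 =-\frac{c_{t-1}}{\hat w}N_{t-1}^2 .
\]
Take expectations and sum. Since $c_n=0$ and $\E_qN_1^2=\hat w\lambda_1^2s_1^2$,
\[
 Q(s)\le\lambda_1s_1^2(1-c_1\lambda_1)<0 .
\]
All $s_t$ are proportional to $s_1$, so we may choose $s_1$ with $|s_t\zeta|\le1$ everywhere. For $y\in[0,1]$, put $s^y=(s_1,ys_2,\ldots,ys_n)$ and $f_t^y=s_t^y\zeta$. Then $Q(s^0)=\lambda_1s_1^2>0>Q(s^1)$. For $t\ge2$, $s_t$ is a deterministic multiple of the centered variable $N_{t-1}(s)$. Hence, for every $y$,
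\begin{equation}
 \E_q\sum_{t=1}^nf_t^y=-\chi s_1>0 .
 \label{eq:positive-mean}
\end{equation}

\step{Step 4: an exact zero.}
Use features $(a_0,0)$ at the first token and $(0,f_t^y)$ afterward. The parameter $\hat\theta=0$ gives $p$. Since $R=a_0$, the Gibbs target of any parameter is obtained by adding $1/\beta$ to its first coordinate.

Let the second coordinate of $\theta_k$, and hence of $\theta^*$, be $-\epsilon$ with $0<\epsilon\le1$. At $\hat\theta$ and for $t\ge1$,
\[
 z_t=\epsilon f_t^y+\log\E_{p_t}e^{-\epsilon f_t^y},
\]
and the last term lies in $[0,\epsilon^2]$. By Lemma~\ref{lem:errors}(i), the second coordinate of $M^\lambda(\hat\theta)$ is $-\beta/2$ times
\[
 G_\epsilon(y)=\E_q\Bigl[N_n(s^y)\sum_{t=1}^nz_t\Bigr]=\epsilon\,Q(s^y)+O(\epsilon^2).
\]
This function is continuous in $y$ and involves neither $\beta$ nor the first coordinate of $\theta_k$. For all small $\epsilon$ it changes sign on $[0,1]$. Choose $y$ with $G_\epsilon(y)=0$.

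Let $D=\E_q\sum_{t\ge1}z_t$. By \eqref{eq:positive-mean}, $0<D\le2n\epsilon$. Lemma~\ref{lem:errors}(i) shows that the first coordinate of $M^\lambda(\hat\theta)$ is
\[
 -\frac{\beta\lambda_0}4\bigl(z_0(1)-z_0(0)+D\bigr)=-\frac{\beta\lambda_0}4\,(D-\theta_1^*).
\]
Take $\theta_k=(D/2,-\epsilon)$ and $\beta=2/D$. Then $\theta_1^*=D$, so $M^\lambda(\hat\theta)=0$. The success log odds are $0$ at $\hat\theta$ and $D/2=1/\beta$ at $\theta_k$, which proves (iii). As $\epsilon\to0$, the quantities $\|\hat\theta-\theta_k\|_2$, $1/\beta$, and all $\kappa_t$ tend to zero, while $\bar w\sum_t\chi_t^2\le V'<V$. A small enough $\epsilon$ gives (i) and (ii).
\end{proof}

\section{Finite-sample convergence at any mismatch level}
\label{app:sampled}

Lemmas~\ref{lem:target} through~\ref{lem:inner} bound the error of one round. Lemma~\ref{lem:outer} propagates these errors across reference refreshes, and Theorem~\ref{thm:reward} combines the two bounds.

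\paragraph{Sampling and mismatch.}
Fix $\bar w\ge1$, $1\le\Lambda<\infty$, $\alpha\in(0,1)$, and $\delta\in(0,1]$. Before each update, the behavior policy and bounds $\gamma_i\ge\chi_i$ are chosen from past information. The prompt is independent of the past. Assume that, at every update and for every response,
\begin{equation}
 1/\bar w\le w_i\le\bar w,\qquad \bar w\sum_i\gamma_i^2\le\alpha^2(2+\log\Lambda).
 \label{eq:mismatch}
\end{equation}
The weights are those of \eqref{eq:weights} with $\bar w_i=\bar w$. With $\gamma_i=\chi_i$, any fixed bound on $\sum_i\chi_i^2$ is accommodated by a large enough $\Lambda$.

\paragraph{Representation and parameters.}
Let $B\ge1$. At each encountered reference, assume that $\pi_k^*$ is represented within Euclidean distance $B/\beta$ of $\theta_k$, and let $\theta^*$ be the closest representer. For a confidence parameter $\Gamma\ge1$, set
\begin{equation}
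 A=\bar w\Lambda,\qquad \rho=\frac{1-\alpha}{24A},\qquad
 \eta=\frac{\rho^2}{32AT\Gamma^2},\qquad
 \beta_0=\frac{2\sqrt{\Gamma+3A}}{\rho},\qquad \beta\in[\beta_0,2\beta_0].
 \label{eq:parameters}
\end{equation}
Condition \eqref{eq:mismatch} implies $\sum_i\chi_i^2\le2A$. We use the following \emph{product bound} several times. If $X_i\ge0$ is a function of $h_{i+1}$, $\E[X_i\mid h_i]\le e^{t_i(h_i)}$, and $\sum_it_i\le t$ on every response, then $\E\prod_iX_i\le e^t$. It holds because $\prod_{j\le i}X_je^{-t_j}$ is a supermartingale.

\subsection{Accuracy of one proximal round}

In the next two lemmas, fix the reference, the learner $\theta$, the behavior policy, and the prompt. The first shows that the target is very unlikely to be far from the reference on a sampled prefix. This is why a correction step moves the learner toward the target.

\begin{lemma}[The target stays near the reference on sampled prefixes]
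\label{lem:target}
Let $\varsigma$ be the first position $i$ with $\|\theta-\theta_k\|_{h_i}>2\rho$, or $T$ if there is none. Then
$\Pr_q\bigl(\|\theta^*-\theta_k\|_{h_\varsigma}>\rho\bigr)\le2e^{-\Gamma}$.
\end{lemma}

\begin{proof}
Call the event $E$. By \eqref{eq:gibbs-token}, $(\theta^*-\theta_k)^\top\phi(h_i,a)$ equals $\log Z_k(h_ia)$ up to a function of $h_i$. Its oscillation is at most $1/\beta\le\rho$. Thus $E$ implies $\sum_i\nu_i>\rho^2$, where $\nu_i=\Var_{\bar p_i}\log Z_k(h_ia)$.

Under $\pi_k$, the process $Z_k(h_i)$ is a martingale in $[1,e^{1/\beta}]$, and the logarithm is $1$-Lipschitz there. Hence
\[
 \E_{\pi_k}\Bigl[\sum_{j\ge i}\nu_j\Bigm|h_i\Bigr]\le\Var_{\pi_k}(e^{R/\beta}\mid h_i)\le\frac{(e^{1/\beta}-1)^2}4\le\beta^{-2}.
\]
We apply the classical energy argument \citep{garsia1973}. Since $(\sum_i\nu_i)^n\le n!\sum_{j_1\le\cdots\le j_n}\nu_{j_1}\cdots\nu_{j_n}$, successive conditioning gives $\E_{\pi_k}(\sum_i\nu_i)^n\le n!\,\beta^{-2n}$. It follows that $\E_{\pi_k}\exp(\beta^2\sum_i\nu_i/2)\le2$ and $\Pr_{\pi_k}(E)\le2e^{-\beta^2\rho^2/2}$.

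The event $E$ is determined by $h_\varsigma$, whose likelihood ratio is $W_0=\prod_{i<\varsigma}q_i/\bar p_i$. The event $\{i<\varsigma\}$ is determined by $h_i$, and on it $|\ell_i|\le\osc\ell_i\le2\rho$. For such $i$,
\[
 \E_{\bar p_i}(q_i/\bar p_i)^2-1=\sum_a\frac{(q_i(a)-\bar p_i(a))^2}{\bar p_i(a)}
 \le2e^{2\rho}\chi_i^2+2\Var_{\bar p_i}e^{\ell_i}
 \le2e^{2\rho}\chi_i^2+2e^{4\rho}\Var_{\bar p_i}\ell_i .
\]
These bounds sum over $i<\varsigma$ to at most $4e^{2\rho}A+8e^{4\rho}\rho^2\le5A$. The product bound gives $\E_{\pi_k}W_0^2\le e^{5A}$. By Cauchy--Schwarz,
$\Pr_q(E)\le\sqrt2\exp(5A/2-\beta^2\rho^2/4)\le2e^{-\Gamma}$.
\end{proof}

Let $\Delta=\theta-\theta^*$, and let $I_i$ indicate that both $\|\theta-\theta_k\|_{h_i}\le2\rho$ and $\|\theta^*-\theta_k\|_{h_i}\le\rho$. These indicators are nonincreasing along a response. Define $N_i$ and $Y$ as in Lemma~\ref{lem:errors}(ii), and put $N=N_T$ and $\mathcal E=\E_q\sum_iI_i\lambda_i\sigma_i^2$. When $I_i=1$, we have $\|\Delta\|_{h_i}\le3\rho$ and $p_i\le e^{2\rho}\bar p_i$. Since $z_i$ equals $\Delta^\top\phi(h_i,\cdot)$ up to a constant and cannot have a single strict sign,
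\begin{equation}
 I_i|u_i|\le3\rho,\qquad I_i|z_i|\le I_i\osc z_i\le3\rho,\qquad I_im_i\le I_i\sigma_i^2,\qquad
 \sum_iI_i\sigma_i^2\le9e^{2\rho}\rho^2\le10\rho^2 .
 \label{eq:stopped}
\end{equation}

\begin{lemma}[Stopped progress and noise]
\label{lem:stopped}
We have $\E_q[NY]\ge\frac{1-\alpha}2\mathcal E$ and $\E_qY^2\le11A\mathcal E$. With probability at least $1-23e^{-\Gamma}$,
\begin{equation}
 |N|\le\Gamma,\qquad |Y|\le\Gamma,\qquad \|\Psi\|_2^2\le8A^2T\Gamma .
 \label{eq:typical}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:errors}(iii), $I_i|\mu_i|\le I_i(\chi_i+\sigma_i)\sigma_i$. Lemma~\ref{lem:opial}, with $\xi_i=I_iw_iu_i$ and $I_i\sigma_i$ in place of $\sigma_i$, gives $\E_q\sum_i|N_{i-1}|I_i\chi_i\sigma_i\le\alpha\mathcal E$. Next, $|N_{i-1}|\le\E_q[|N|\mid h_i]$ and $\E_qN^2\le A\mathcal E$. With \eqref{eq:stopped},
\[
 \E_q\sum_i|N_{i-1}|I_i\sigma_i^2\le\E_q\Bigl[|N|\sum_iI_i\sigma_i^2\Bigr]
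 \le\sqrt{A\mathcal E}\sqrt{10\rho^2\mathcal E}\le\frac{1-\alpha}2\mathcal E .
\]
Lemma~\ref{lem:errors}(ii) now gives the first claim.

Write $Y=Y_1+Y_2$ with $Y_2=\sum_iI_i\mu_i$. Then $Y_1$ is a martingale sum with conditional variances at most $\bar wI_i\sigma_i^2$. Cauchy--Schwarz gives
$Y_2^2\le(4A+20\rho^2)\sum_iI_i\sigma_i^2\le1$.
Therefore $\E_qY^2\le(2\bar w+8A+40\rho^2)\mathcal E\le11A\mathcal E$.

By \eqref{eq:stopped}, both $N$ and $Y_1$ have increments bounded by $3A\rho\le1/8$ and total conditional variance at most $10A^2\rho^2\le1$. A centered variable with $|X|\le1$ satisfies $\E e^X\le e^{\E X^2}$, so the product bound gives $\E_qe^{\pm N}\le e$ and $\E_qe^{\pm Y}\le e^2$. The first two bounds in \eqref{eq:typical} thus fail with probability at most $(2e+2e^2)e^{-\Gamma}$. For the third, a Hilbert-space martingale with $T$ increments of norm at most $c$ exceeds norm $y$ with probability at most $2\exp(-y^2/(2Tc^2))$ \citep[Theorem~3.5]{pinelis1994}. Apply this to $\Psi$ with $c=2A$, and note that $2e+2e^2+2\le23$.
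\end{proof}

Let $d_H^2(\pi,\pi')=\sum_\tau\bigl(\sqrt{\pi(\tau\mid x)}-\sqrt{\pi'(\tau\mid x)}\bigr)^2$ be the squared Hellinger distance at a prompt. Put
\[
 \eta'=\frac{(1-\alpha)\eta}2,\qquad s=\frac1\delta,\qquad c_\delta=(e^2\Lambda)^{(1+s)\bar w^{1+s}/2}.
\]

\begin{lemma}[Accuracy of one proximal round]
\label{lem:inner}
Conditional on $\theta_k$, and averaging over the round and the prompt,
\[
 \Bigl(\tfrac14\,\E\,d_H^2(\pi_{k+1},\pi_k^*)\Bigr)^{1+\delta}
 \le\frac{c_\delta B^2}{\eta'}\Bigl(\frac1{\beta^2L}+150\,Te^{-\Gamma}\Bigr).
\]
\end{lemma}

\begin{proof}
\step{Step 1: the change in distance for one pair.}
Condition on the past, and let $\theta=\vartheta_j$. Primes on $N$, $Y$, $\Psi$, and $U$ refer to the second response. Let $F$ be the event that either response violates \eqref{eq:typical} or lies in the event of Lemma~\ref{lem:target}. Then $\Pr(F)\le50e^{-\Gamma}$. Let $C$ be the event that a correction step is taken and $F$ does not occur. Put
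\[
 X=\tfrac12(N-N')(Y-Y'),\qquad D=\|\vartheta_{j+1}-\theta^*\|_2^2-\|\vartheta_j-\theta^*\|_2^2 .
\]
Projection does not increase the distance to $\theta^*$. There are three cases.

Outside $F\cup C$, all indicators of both responses equal one. Then $\Delta^\top\Psi=N$, $\Delta^\top\Psi'=N'$, and $U-U'=-(Y-Y')$. Hence $D\le-2\eta X+8\eta^2A^2T\Gamma(Y-Y')^2$.

On $C$, convexity gives $v^\top\Delta\ge\|\theta-\theta_k\|_h-\|\theta^*-\theta_k\|_h\ge\rho$. Since $\|y\|_h\le2\sqrt T\|y\|_2$, we have $\|v\|_2^2\le4T$, and so $D\le-\rho^2/(4T)$. Also $2\eta|X|\le4\eta\Gamma^2\le\rho^2/(8T)$. Thus $D\le-2\eta X-\eta$.

On $F$, projection gives $D\le4B^2/\beta^2\le B^2$. By \eqref{eq:stopped}, each of $|N|,|N'|,|Y|,|Y'|$ is at most $T/8$, so $2\eta|X|\le T$. Thus $D\le-2\eta X+T+B^2$.

In all three cases,
\[
 D\le-2\eta X+8\eta^2A^2T\Gamma(Y-Y')^2-\eta\mathbf 1_C+(T+B^2)\mathbf 1_F .
\]

\step{Step 2: expected decrease.}
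Given the prompt, the responses are independent and $\E_qN=0$. The conditional mean of $X$ is therefore $\E_q[NY]$, and that of $(Y-Y')^2$ is at most $2\E_qY^2$. Lemma~\ref{lem:stopped} and the inequality $176\,\eta A^3T\Gamma\le(1-\alpha)/2$ give
\[
 \E D\le-\eta'\bigl(\E_x\mathcal E+\Pr(C)\bigr)+(T+B^2)\Pr(F).
\]
Define the response loss $f_j=\max\{\sum_iI_i\sigma_i^2,\,1-I_T\}\in[0,1]$. If $I_T=0$ for the first response, then $C\cup F$ occurs. Hence $\E_x\E_qf_j\le\E_x\mathcal E+\Pr(C)+\Pr(F)$. Since $T+B^2+\eta'\le3TB^2$,
\[
 \E D\le-\eta'\,\E_x\E_qf_j+150\,TB^2e^{-\Gamma}.
\]
Take total expectations and sum over $j$, starting from $\|\vartheta_0-\theta^*\|_2\le B/\beta$:
\begin{equation}
 \frac1L\sum_{j<L}\E\bigl[\E_qf_j\bigr]\le\frac{B^2}{\eta'}\Bigl(\frac1{\beta^2L}+150\,Te^{-\Gamma}\Bigr).
 \label{eq:average-loss}
\end{equation}

\step{Step 3: transfer to learner responses.}
Fix an update and a prompt, and let $W=\prod_iw_i$. For $y\ge1/\bar w$, Taylor's theorem gives
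$y^{-s}\le1-s(y-1)+\frac{s(s+1)}2\bar w^{s+2}(y-1)^2$.
Setting $y=1/w_i$ yields $\E_{p_i}w_i^s\le1+\frac{s(s+1)}2\bar w^{s+2}\chi_i^2$. By the product bound and \eqref{eq:mismatch}, $\E_qW^{1+s}=\E_pW^s\le c_\delta^s$. H\"older's inequality and $f_j\le1$ then give
\begin{equation}
 (\E_pf_j)^{1+\delta}\le c_\delta\,\E_qf_j .
 \label{eq:transfer}
\end{equation}

\step{Step 4: from the loss to Hellinger distance.}
When $I_T=1$ we have $\sum_iz_i=Y$. Using $e^{-Y/2}\ge1-Y/2$,
\[
 d_H^2(\pi_{\vartheta_j},\pi_k^*)=2-2\,\E_pe^{-\sum_iz_i/2}\le2\,\E_p[1-I_Te^{-Y/2}]\le2\,\E_p[1-I_T]+\E_p[I_TY].
\]
Under the learner, $\sum_iI_iu_i$ has mean zero and second moment $\E_p\sum_iI_i\sigma_i^2$. By \eqref{eq:stopped} and Cauchy--Schwarz,
\[
 \E_p[I_TY]\le\E_p\sum_iI_im_i-\E_p\Bigl[(1-I_T)\sum_iI_iu_i\Bigr]\le2\,\E_pf_j .
\]
Thus $d_H^2(\pi_{\vartheta_j},\pi_k^*)\le4\,\E_pf_j$. Combine this with \eqref{eq:transfer}, Jensen's inequality, and \eqref{eq:average-loss}.
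\end{proof}

\subsection{Reward improvement across reference refreshes}

Let $P_k(x)$ and $P_\star(x)$ be the success probabilities of $\pi_k$ and $\pi_\star$ at prompt $x$. The next lemma is a shortened Hellinger form of the angular argument of \citet{bai2026}.

\begin{lemma}[Propagation of Hellinger errors]
\label{lem:outer}
At a prompt with $P_\star\le C_\star P_0$,
\[
 P_\star-P_K\le2C_\star e^{-K/\beta}+7C_\star K\sum_{k<K}d_H^2(\pi_{k+1},\pi_k^*).
\]
\end{lemma}

\begin{proof}
We may assume $P_0>0$. Let $\varphi_k=\arcsin\sqrt{P_k}$. A Gibbs step multiplies the success odds by $e^{1/\beta}$, so it acts on angles by $\mathcal G(\varphi)=\arctan(e^{1/(2\beta)}\tan\varphi)$. Its derivative $e^{1/(2\beta)}/(1+(e^{1/\beta}-1)\sin^2\varphi)$ is positive and decreasing. Thus $\mathcal G$ is increasing and concave on $[0,\pi/2]$, with $\mathcal G(0)=0$ and $\mathcal G(\varphi)\ge\varphi$.

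Put $e_k=|\varphi_{k+1}-\mathcal G(\varphi_k)|$ and $t_k=1-\sum_{j<k}e_j/\varphi_0$. We claim that $\varphi_k\ge t_k\,\mathcal G^k(\varphi_0)$ for all $k$. This is clear for $k=0$, and the inductive step is trivial if $t_k\le0$. Otherwise, concavity and $\mathcal G^{k+1}(\varphi_0)\ge\varphi_0$ give
\[
 \varphi_{k+1}\ge t_k\,\mathcal G^{k+1}(\varphi_0)-e_k\ge t_{k+1}\,\mathcal G^{k+1}(\varphi_0).
\]
Using $\cos\varphi\le\pi/2-\varphi\le\cot\varphi$ and $\varphi_0\ge\sqrt{P_0}$, we obtain
\[
 \sqrt{1-P_K}\le\cot\mathcal G^K(\varphi_0)+\frac\pi2(1-t_K)\le\frac1{\sqrt{P_0}}\Bigl(e^{-K/(2\beta)}+\frac\pi2\sum_{k<K}e_k\Bigr).
\]
Mapping responses to rewards cannot increase Hellinger distance, so $d_H^2(\pi_{k+1},\pi_k^*)\ge4\sin^2(e_k/2)\ge8e_k^2/\pi^2$. Finally, $P_\star-P_K\le P_\star(1-P_K)\le C_\star P_0(1-P_K)$. Square the last display, apply Cauchy--Schwarz, and use $\pi^4/16<7$.
\end{proof}

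\subsection{Complete finite-sample reward guarantee}

\begin{theorem}[Single-response reward at any mismatch level]
\label{thm:reward}
There is a constant $c\ge1$, depending only on $(\bar w,\Lambda,\alpha,\delta)$, with the following property. Let $\varepsilon\in(0,1)$ and $C_\star\ge1$, and suppose $P_\star\le C_\star P_0$ at every prompt. Set $\Gamma=c\log(4TBC_\star/\varepsilon)$, choose the parameters in \eqref{eq:parameters}, and put
\[
 K=\Bigl\lceil\beta\log\frac{4C_\star}\varepsilon\Bigr\rceil,\qquad
 X_0=c_\delta\Bigl(\frac{56\,C_\star K^2}\varepsilon\Bigr)^{1+\delta},\qquad
 L=\Bigl\lceil\frac{2B^2X_0}{\eta'\beta^2}\Bigr\rceil .
\]
Under the sampling, mismatch, and representation assumptions of this appendix, Algorithm~\ref{alg:main} satisfies $\E J(\pi_K)\ge J(\pi_\star)-\varepsilon$ and uses
\[
 2KL=O\Bigl(TB^2\Bigl(\frac{C_\star}\varepsilon\Bigr)^{1+\delta}\log^9\frac{4TBC_\star}\varepsilon\Bigr)
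\]
scored responses. The implied constant depends only on $(\bar w,\Lambda,\alpha,\delta)$.
\end{theorem}

\begin{proof}
With constants independent of $c$, we have $\beta=\Theta(\sqrt\Gamma)$, $K=O(\Gamma^{3/2})$, $1/\eta'=O(T\Gamma^2)$, and $X_0=O((C_\star/\varepsilon)^{1+\delta}\Gamma^6)$. Hence $300\,TB^2X_0/\eta'=O((TBC_\star/\varepsilon)^2\Gamma^8)$, which is at most $e^\Gamma$ when $c$ is large enough. Each of the two terms on the right of Lemma~\ref{lem:inner} is then at most $c_\delta/(2X_0)$. It follows that $\E\,d_H^2(\pi_{k+1},\pi_k^*)\le\varepsilon/(14C_\star K^2)$ in every round. Averaging Lemma~\ref{lem:outer} gives $J(\pi_\star)-\E J(\pi_K)\le\varepsilon/2+\varepsilon/2$. The same estimates give $2KL=O(TB^2(C_\star/\varepsilon)^{1+\delta}\Gamma^{17/2})$.
\end{proof}

\begin{remark}[The representation condition]
\label{rem:representation}
\citet{bai2026} assume representation at $\beta=16B\sqrt T$. Their tabular, deterministic linear-MDP, and shared-feature examples satisfy it for every $\beta$ with the same $B$, so Theorem~\ref{thm:reward} covers them. More generally, suppose their condition holds at every parameter. Composing $n$ Gibbs steps gives it at $\beta=16B\sqrt T/n$ with the same $B$. One of these values lies in $[\beta_0,2\beta_0]$ whenever $\beta_0\le16B\sqrt T$.
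\end{remark}

A standard hidden-answer construction shows how much room remains.

\begin{proposition}[Response lower bound]
\label{prop:lower}
Let $B\ge1$, $0<\varepsilon<1/4$, and let $C_\star\ge4$ be an integer. Consider an algorithm that receives $n/G$ independent prompts and scores $G$ responses of its choice for each. If it attains $\E J\ge J(\pi_\star)-\varepsilon$ on all instances with $T=1$, representation bound $B$, and coverage $C_\star$, then $n\ge\lfloor B^2\rfloor C_\star/(8\varepsilon)$.
\end{proposition}

\begin{proof}
Take $d=\lfloor B^2\rfloor$ prompts of probability $4\varepsilon/d$ each, and place the remaining mass on a prompt with zero reward. Each of the $d$ prompts has $C_\star$ answers, of which one, chosen independently and uniformly, is correct. Use one-hot features and $\theta_0=0$. Every Gibbs step adds $1/\beta$ to $d$ coordinates, so the representation bound holds. The policy that always answers these prompts correctly is $C_\star$-covered and has reward $4\varepsilon$.

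Condition on the prompt sequence. If a prompt receives $n_x$ queries, the output answers it correctly with probability at most $(n_x+1)/C_\star$. Since $\E n_x=4\varepsilon n/d$, the average reward is at most $4\varepsilon(4\varepsilon n/d+1)/C_\star$. For this to reach $3\varepsilon$ we need $4\varepsilon n/d\ge3C_\star/4-1\ge C_\star/2$.
\end{proof}

\end{document}
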